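\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\allowdisplaybreaks
\title{Transferring minimaxity from normal to all independent errors
in connected regression designs with small leverages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate $p\ge3$ regression coefficients under predictive loss, assuming only that the errors are independent with mean zero and finite variances. The design is required to have a spectral gap and sufficiently small leverages. We show that every minimax estimator of a $p$-variate normal mean, whether or not it satisfies Stein's differential inequality, has a counterpart that dominates least squares exactly, for all such errors at once. Under homoscedastic errors with a small Lindeberg ratio, the risk of the counterpart is arbitrarily close to the normal-theory risk on any given bounded set of standardized coefficients. The leverage bound depends on the estimator, the gap, the set and the accuracy. The theorem fails without the gap condition, and for errors that are merely uncorrelated.
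\end{abstract}

\section{Introduction}
This paper asks how much of the normal theory of minimax shrinkage survives when nothing is known about the shape of the errors. Let $Y=A\beta+\epsilon$, where $A$ is a known $N\times p$ matrix of rank $p\ge3$ with rows $a_i'$. Unless stated otherwise, the $\epsilon_i$ are independent with mean zero and finite variances. Their distributions are unknown and may be unequal, skewed or discrete. The loss of an estimate $b$ is $(b-\beta)'A'A(b-\beta)$.

Independence is not preserved by rotations, so we use a canonical form that keeps the observations separate. Discard any zero rows and put
\[
u_i=(A'A)^{-1/2}a_i,\qquad h_i=\|u_i\|^2,\qquad e_i=u_i/\sqrt{h_i},\qquad s_i=\sqrt{h_i}\,\epsilon_i .
\]
The $h_i$ are the leverages, and $\sum h_ie_ie_i'=I$. Let $\theta=(A'A)^{1/2}\beta$ and $X=(A'A)^{1/2}\hat\beta$, where $\hat\beta$ is the least squares estimator. We observe
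\[
X=\theta+U,\quad U=\sum s_ie_i,\qquad\text{and}\qquad
r_i=\sqrt{h_i}\,(Y_i-a_i'\hat\beta)=s_i-h_ie_i'U .
\]
The risk of an estimator $\delta$ of $\theta$ is $R(\delta)=E\|\delta-\theta\|^2$, and that of $X$ is $R_0=E\|s\|^2$. When the loss is divided by $R_0$, the estimator $X$ has constant risk, and it is minimax because it is so in the normal submodel. Thus $\delta$ is minimax in the present model exactly when $R(\delta)\le R_0$ for every $\theta$ and every error law.

Two features of the design matter. One is $h=\max h_i$. The other is the \emph{gap}, the largest $\gamma\ge0$ such that
\begin{equation}\label{gap}
\sum h_i(e_i'Be_i)^2\le(1-\gamma)\tr B^2
\quad\text{for all symmetric $B$ with }\tr B=0 .
\end{equation}
The gap vanishes exactly when the rows lie in the union of two complementary proper subspaces, that is, when the model splits into unrelated regressions. Otherwise we call the design connected.

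Our starting point is Maruyama and Strawderman (2009). They showed that a class of normal-theory generalized Bayes estimators, some with non-monotone shrinkage functions, is minimax for all spherically symmetric errors. That kind of robustness goes back to Cellier, Fourdrinier and Robert (1989); see Maruyama and Strawderman (2020) for later work. It rests on a differential inequality, and spherically symmetric errors are independent only when they are normal.

Outside spherical symmetry, Brown (1966) proved inadmissibility in a given location family, and Shinozaki (1984) treated independent coordinates using knowledge of their moments. Hansen (2016) obtained asymptotic dominance with an estimated covariance matrix. Fathi, Goldstein, Reinert and Saumard (2022) bounded the risk of James--Stein estimators under non-normal noise, with conditions or remainders that depend on its law. None of these results gives one estimator that is exactly minimax for all independent errors, or says which risk functions such estimators can have.

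We show that, for designs with gap bounded below and $h\to0$, the whole normal theory can be kept. Every normal minimax estimator is approximated by estimators that satisfy, in finite samples and for all errors,
\[
R(\delta)\le R_0-c\,\frac{R_0^2}{R_0+\|\theta\|^2},\qquad c>0
\]
(Theorem \ref{main}). No differential inequality, symmetry or smoothness is asked of the normal estimator. The best limiting risk functions under normal errors are therefore the same whether minimaxity is demanded for the normal law alone or for all independent errors (Corollary \ref{limit}). The leverage bounds given by the proof are very small, and we make no claim about practical sample sizes.

Section 2 builds a small improvement on $X$ that is uniform over all errors. It serves as a reserve from which approximation errors are paid. Section 3 regularizes a given normal minimax estimator. Section 4 transfers it to independent errors by averaging over many levels of trimming. Section 5 shows that the conditions on the design and on the errors cannot be omitted.

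Norms are Euclidean, and Hilbert--Schmidt for matrices and linear maps. The constants $C$, $c$ and those in $O(\cdot)$ and $\lesssim$ may depend on $p$. They never depend on $N$, $\theta$, the error law or the particular design.

\section{Minimaxity}
For $s\in\mathbb R^N$ write $v_i=s_i^2$, $\xi_i=s_ie_i$, $\Pi_i=e_ie_i'$ and
\[
\tau=\sum v_i,\qquad \Sigma=\sum v_i\Pi_i,\qquad \Gamma=\tau I-\Sigma,\qquad \psi=\sum v_i\xi_i .
\]
With $\theta$ fixed, a superscript $i$ means that $s_i$ is replaced by $0$; for example $X^i=X-\xi_i$. If $H$ is a function of $s$ of at most linear growth, independence gives $E[s_iH^i]=0$, and hence
\begin{equation}\label{stein}
E[U'H]=E[\D H],\qquad \D H=\sum\xi_i'(H-H^i).
\end{equation}
This substitute for Stein's identity is the one behind the zero-bias coupling of Goldstein and Reinert (1997).

We also use the observable linear map $\Lambda[B]=\sum r_j(e_j'Be_j)e_j$, defined on symmetric matrices. It equals $\sum s_i\lambda_i$, where
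\[
\lambda_i[B]=(e_i'Be_i)e_i-\sum_j(u_j'e_i)(e_j'Be_j)u_j .
\]
Since $(u_j'u_l)_{j,l}$ is a projection matrix, the map given by the last sum has squared norm at most $\sum_j(u_j'e_i)^2=1$. So $\|\lambda_i\|\le2$. Put
\[
\rho^2=\tau+\|U\|^2+\|\Lambda\|^2,\qquad
\Phi_t=\frac{\rho^4}{t^2+\rho^2},\qquad \Phi=\Phi_{\|\theta\|}.
\]
Then $\rho$ is a Hilbert norm of $s$, and the coordinate vectors $\iota_i$ have $\rho(\iota_i)\le\sqrt6$. We record that
\begin{equation}\label{basic}
\|r-s\|\le\sqrt h\,\|U\|,\qquad
\frac{\tau^2}{\tau+\|X\|^2}\le3\Phi,\qquad
E\Phi\ge\frac{R_0^2}{R_0+\|\theta\|^2}.
\end{equation}
The second bound uses $\|\theta\|^2\le2\|X\|^2+2\rho^2$, and the third uses $\rho^2\ge\tau$ and Jensen's inequality.

\begin{lemma}\label{moment}
\begin{enumerate}[(i)]
\item $E\Phi_t\lesssim E[\tau^2/(t^2+\rho^2)]$ for $t\ge0$.
\item Let $P$ be a cubic form in $s$ with $|P|\le\rho^3$ and $P(\iota_i)=0$ for all $i$. Then $t\,|E[P/(t^2+\rho^2)]|\lesssim E\Phi_t$ for $t>0$.
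\end{enumerate}
\end{lemma}
\begin{proof}
On the segment from $s$ to $s^i$ the norm is at most $4\rho$.

(i) In the inner product of $\rho$, we have $\Phi_t=\langle s,H\rangle$ with $H=s\rho^2/(t^2+\rho^2)$. The derivative of $H$ has operator norm at most $3\rho^2/(t^2+\rho^2)$. As in \eqref{stein},
\[
E\Phi_t=E\sum s_i\langle\iota_i,H-H^i\rangle
\lesssim E\frac{\tau\rho^2}{t^2+\rho^2}
\le(E\Phi_t)^{1/2}\Big(E\frac{\tau^2}{t^2+\rho^2}\Big)^{1/2}.
\]

(ii) By polarization, the symmetric trilinear form of $P$ is bounded in the norm $\rho$. As $P$ has no pure cubes, $P=\sum s_ik_i$ with
\[
k_i=P(\iota_i,s^i,s^i)+2\sum_{j\ne i}P(\iota_i,\iota_j,\iota_j)v_j .
\]
Here $k_i$ does not involve $s_i$, and $|k_i|\lesssim\rho_i^2$, where $\rho_i=\rho(s^i)$. Therefore
\[
E\frac{P}{t^2+\rho^2}=E\sum\frac{s_ik_i(\rho_i^2-\rho^2)}{(t^2+\rho^2)(t^2+\rho_i^2)} .
\]
Now use $|\rho_i^2-\rho^2|\lesssim|s_i|\rho$ and $t\rho_i^2/(t^2+\rho_i^2)\le\rho_i\le4\rho$.
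\end{proof}

For the moment we proceed as if $s$ were observed. For constants $K,M\ge1$ let
\begin{equation}\label{F}
F(X,\Lambda,s)=\frac{\Gamma X+K\Lambda[\Sigma]+9M\psi}{T},\qquad
T=\tau+v_0,\qquad v_0=\frac{\|X\|^2}{M}+\frac{\|\Lambda\|^2}{M^2},
\end{equation}
with $F=0$ if $\tau=0$. The first term shrinks. Because $e_i'\Gamma$ does not involve $s_i$, skewness has no effect on it of order $1/\|\theta\|$. The second term is a step toward weighted least squares, and the third discounts large errors.

\begin{lemma}\label{point}
Suppose the gap is at least $\gamma>0$. There is $K=K(p,\gamma)$ such that, for all sufficiently small $\kappa=K/\sqrt M$,
\[
\D F\ge\frac{\Omega}{30}-C\kappa\,\Omega_1,\qquad
\Omega=\frac{\tau^2}{T},\quad \Omega_1=\frac{\tau\|\Lambda\|^2}{T}.
\]
Both $C$ and the bound on $\kappa$ depend only on $p$.
\end{lemma}
\begin{proof}
Constants in this proof do not depend on $K$ or $M$. We may assume $\tau>0$ and, by continuity in $\theta$, $v_0>0$. Put
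\[
\omega=\frac\tau T,\qquad \mu=\frac1T\sum_{i\ge1}v_i^2,\qquad
\ell=\frac{\lambda_{\max}(\Sigma)}{\tau},\qquad \alpha=\Big\|\frac\Sigma\tau-\frac Ip\Big\| .
\]
Then $\mu\le\Omega$, $\alpha\le1$, $\ell\le1/3+\alpha$, and
\[
\|X\|^2\le M(1-\omega)T,\qquad \|\Lambda\|\le M\sqrt T,\qquad \|\psi\|^2\le\ell\tau\mu T ,
\]
the last by the Cauchy--Schwarz inequality.

Add an index $0$ with weight $v_0$, $\xi_0=0$ and $\Pi_0=0$. For $i\ge1$ and $j\ge0$ let $T_i=T-v_i$ and $w_{ij}=v_iv_j/(TT_i)$, except that $w_{ii}=0$. Then $\sum_jw_{ij}=v_i/T$ and $\sum_{i,j\ge1}w_{ij}\le\omega^2$. Define
\[
Q=\frac12\sum_{i,j\ge1}w_{ij}\|\xi_i-\xi_j\|^2+\sum_{i\ge1}w_{i0}v_i .
\]
From $w_{ij}\ge v_iv_j/T^2$ for $i\ne j$, and from $v_i\|\Pi_i-\Pi_j\|^2\le2\|\xi_i-\xi_j\|^2$, we get
\begin{equation}\label{Q}
Q\ge\mu-\frac{\|\psi\|^2}{T^2}\ge\mu(1-\omega\ell),\qquad
\sum_{i,j}w_{ij}|s_i|\,\|\Pi_i-\Pi_j\|\le2\sqrt{Q\omega}.
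\end{equation}
Write $\D F=D_1+D_2$, where
\[
D_1=\sum\xi_i'\{F-F(X,\Lambda,s^i)\},\qquad D_2=\sum\xi_i'\{F(X,\Lambda,s^i)-F^i\}.
\]

\emph{Step 1: the term $D_1$.} We have $F=\sum_{j\ge0}v_jf_j/T$, with $f_0=0$ and $f_j=(I-\Pi_j)X+K\Lambda[\Pi_j]+9M\xi_j$ for $j\ge1$. Hence $D_1=\sum w_{ij}\xi_i'(f_i-f_j)$. Since $w_{ij}-w_{ji}$ has the sign of $v_i-v_j$,
\[
\sum w_{ij}\xi_i'(\xi_i-\xi_j)=Q+\tfrac12\sum_{i,j\ge1}w_{ij}(v_i-v_j)\ge Q .
\]
Also $\xi_i'(I-\Pi_i)=0$, and $\|(I-\Pi_j)\xi_i\|\le\|\xi_i-\xi_j\|$ for $j\ge1$. The Cauchy--Schwarz inequality and \eqref{Q} give
\begin{equation}\label{D1}
D_1\ge9MQ-\sqrt{2(1-\omega)MQ\Omega}-2K\sqrt{Q\Omega_1}.
\end{equation}

\emph{Step 2: some $i\ge1$ has $v_i>2\tau/3$.} Then $\|\xi_i-\xi_j\|^2\gtrsim v_i$ for all $j\ne i$, so $Q\gtrsim\Omega$. For any $j\ge1$, moving from $(X,\Lambda)$ to $(X^j,\Lambda^j)$ changes $\sqrt{v_0}$ by at most $2|s_j|/\sqrt M$. Differentiating \eqref{F} shows that, on this segment, the derivative of $F(\cdot,\cdot,s^j)$ in the direction $(e_j,\lambda_j)$ is $O(K\sqrt M\,\omega)$. Thus $|D_2|\lesssim K\sqrt M\,\Omega\lesssim\kappa MQ$. By \eqref{D1}, $\D F\ge MQ-\kappa\Omega_1\ge\Omega-\kappa\Omega_1$ for small $\kappa$.

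\emph{Step 3: all $i\ge1$ have $v_i\le2\tau/3$.} Now $T_i$ and $T^i$ are comparable with $T$, and
\[
\frac1{T_iT^i}=\frac{1+O(v_i/T+M^{-1/2})}{T^2},\qquad
T_i-T^i=\frac{s_i}M\{2e_i'X+O(\sqrt T)\}.
\]
Using $\Gamma^ie_i=\Gamma e_i$, we obtain
\begin{equation}\label{D2}
D_2=\sum\frac{v_ie_i'\Gamma e_i}{T_i}
+K\sum\frac{v_ie_i'\lambda_i[\Sigma^i]}{T_i}
-\sum\frac{v_i\,e_i'F^i\,\{2e_i'X+O(\sqrt T)\}}{MT_i}.
\end{equation}
The first sum is at least $\tr(\Sigma\Gamma)/T\ge(2/3-\alpha^2)\Omega$. For the second, \eqref{gap} gives
\[
\sum v_ie_i'\lambda_i[\Sigma]=\|\Sigma\|^2-\sum h_j(e_j'\Sigma e_j)^2\ge\gamma\alpha^2\tau^2 .
\]
Since $\Sigma/T-\Sigma^i/T_i=\sum_jw_{ij}(\Pi_i-\Pi_j)$, it follows from \eqref{Q} that the second term of \eqref{D2} is at least $K\gamma\alpha^2\Omega-4K\sqrt{Q\Omega}$.

In the third sum substitute
\[
T^ie_i'F^i=\{e_i'\Gamma X+O(\tau^{3/2})\}+O\{K\tau(\|\Lambda\|+\sqrt\tau)\}+9M(e_i'\psi-s_i^3).
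\]
The three parts contribute, respectively,
\begin{gather*}
\frac{2X'\Gamma\Sigma X}{MT^2}+O(\mu+\kappa\Omega),\qquad
O\{\kappa(\Omega+\Omega_1)\},\\
\frac{18\,\psi'\Sigma X}{T^2}+O\big\{\sqrt{\mu\Omega}+\mu\sqrt{M(1-\omega)}\big\}.
\end{gather*}
The eigenvalues of $\Gamma\Sigma/\tau^2$ have the form $x(1-x)$ with $x\le\ell$, so they are at most $2/9+\alpha/3$. By \eqref{Q}, $\mu(1-\omega)\le Q$, whence
\[
|\psi'\Sigma X|/T^2\le\ell^{3/2}\sqrt{\omega MQ\Omega},\qquad
\mu\sqrt{M(1-\omega)}\le\sqrt{\mu MQ}.
\]
Moreover $\sqrt\mu\lesssim\sqrt Q+\alpha\sqrt\Omega$, because $\mu\le2Q$ if $\ell\le1/2$, and $\alpha\ge1/6$ otherwise. Adding \eqref{D1} and \eqref{D2} yields
\begin{align*}
\D F\ge{}&\{\tfrac29(1-\omega)+\tfrac23\omega\}\Omega+9MQ
-\{\sqrt{2(1-\omega)}+2\sqrt{3\omega}\}\sqrt{MQ\Omega}\\
&+K\gamma\alpha^2\Omega-C\alpha\sqrt\Omega\,(\sqrt\Omega+\sqrt{MQ})
-C\kappa(MQ+\Omega+\Omega_1).
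\end{align*}
The first line is at least $\Omega/18+MQ$, since
\[
\sqrt{2(1-\omega)MQ\Omega}\le\tfrac16(1-\omega)\Omega+3MQ,\qquad
2\sqrt{3\omega MQ\Omega}\le\tfrac35\omega\Omega+5MQ .
\]
If $K\gamma$ is large, the two terms containing $\alpha$ sum to at least $-(\Omega+MQ)/100$. Taking $\kappa$ small finishes the proof.
\end{proof}

It remains to replace $s$ by the residuals. Let $J_{ji}=(I_{ji}-h_je_j'e_i)^2$, the value of $r_j^2$ at $s=\iota_i$. The columns of $J-I$ have absolute sums at most $3h$. For $h\le1/6$ we may therefore define $\hat v=J^{-1}(r_1^2,\dots,r_N^2)'$, and $\sum|\hat v_j-r_j^2|\le6h\|r\|^2$. Up to the factors $h_j$, these are the unbiased variance estimates of Rao (1970). Let $\hat F$ be $F(X,\Lambda,r)$ with $\Gamma(r)$ replaced by $\hat\Gamma=\sum\hat v_j(I-\Pi_j)$.

\begin{thm}\label{reserve}
For each $\gamma>0$ there are positive $K,M,a,c_1,h_*$ such that, for every design with gap at least $\gamma$ and $h\le h_*$, the statistic $F_*=a\hat F$ satisfies $\|F_*\|\le\|r\|$ and
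\[
R(X-F_*)\le R_0-c_1E\Phi
\]
for all $\theta$ and all error laws.
\end{thm}
\begin{proof}
Let $t=\|\theta\|/\sqrt M$. Then $T\le2(t^2+\rho^2)$ and $\tau/T\le\rho^2/(\rho^2+v_0)\le3\rho^2/(t^2+\rho^2)$. Hence $\Omega_1\le3\Phi_t$, and $E\Omega\gtrsim E\Phi_t$ by Lemma \ref{moment}(i), with constants free of $M$. By \eqref{stein} and Lemma \ref{point} we can fix $K$ and $M$ so that $E[U'F]\gtrsim E\Phi_t$. From now on constants may depend on $K$ and $M$; in particular $\Phi_t$ and $\Phi$ are comparable.

By \eqref{basic}, $\|\hat\Gamma-\Gamma\|\lesssim\sqrt h\rho^2$. So the cubic form $P=U'(\hat\Gamma-\Gamma)\theta$ satisfies $|P|\lesssim\sqrt h\|\theta\|\rho^3$. Also $P(\iota_i)=0$, because $\hat v=\iota_i$ at $s=\iota_i$. We claim that
\begin{equation}\label{swap}
U'(\hat F-F)=\frac{P}{t^2+\rho^2}+O(\sqrt h\,\Phi).
\end{equation}

Suppose first that $\|\theta\|\le2\rho$, so that $\rho^2\lesssim\Phi$. The derivatives in $s$ of $\tau$, $\Sigma$ and $\psi$ have operator norms $O(\sqrt\tau)$, $O(\sqrt\tau)$ and $O(\tau)$. Thus $F$ is uniformly Lipschitz in its last argument. Also $\|\hat F-F(X,\Lambda,r)\|\lesssim h\rho$. Every term of \eqref{swap} is then $O(\sqrt h\rho^2)$.

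Suppose next that $\|\theta\|>2\rho$. The numerators of $\hat F$ and $F$ are $O(\rho^2\|\theta\|)$ and differ by $(\hat\Gamma-\Gamma)\theta+O(\sqrt h\rho^3)$. The denominators are comparable with $t^2$, equal $t^2+\rho^2+O(t\rho)$, and differ by $O(\sqrt h\rho^2)$. This gives \eqref{swap} again.

By \eqref{swap} and Lemma \ref{moment}(ii), $E[U'\hat F]\gtrsim E\Phi$ for small $h$. Finally $\|\hat F\|^2\lesssim\|r\|^4/(\|r\|^2+v_0)\lesssim\min(\|r\|^2,\Phi)$. Since $R(X-a\hat F)-R_0=a^2E\|\hat F\|^2-2aE[U'\hat F]$, a small $a$ works.
\end{proof}

\section{Approximation of minimax estimators in the normal case}
Let $\K$ be a compact set of positive definite matrices of trace $p$. A \emph{normal minimax rule} is a family $d_V(z)=z-g_V(z)$, $V\in\K$, such that $V\mapsto g_V$ is continuous in $L^2_{\rm loc}$ and
\begin{equation}\label{nm}
R_V(\theta):=E\|d_V(Z)-\theta\|^2\le p\qquad\text{for all }\theta,\quad Z\sim N_p(\theta,V).
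\end{equation}
The basic case is $\K=\{I\}$. A rule is then an arbitrary minimax estimator of a normal mean. From here on constants may depend on $\K$.

By \eqref{nm}, $E\|g_V(Z)\|^2\le4p$, and therefore
\begin{equation}\label{loc}
\int_{\|z-\theta\|\le1}\|g_V(z)\|^2dz\le C\qquad\text{for all $\theta$ and }V\in\K .
\end{equation}
We say that the rule \emph{vanishes at infinity} if this integral tends to $0$ as $\|\theta\|\to\infty$, uniformly in $V$. This holds when $g_V(z)=\phi(\|z\|^2)z/\|z\|^2$ with $\phi$ bounded, monotone or not.

Fix a bounded set $\Theta$, or take $\Theta=\mathbb R^p$ if the rule vanishes at infinity. Put
\[
|g|_\Theta^2=\sup_{\theta\in\Theta}\int\|g(z)\|^2e^{-\|z-\theta\|}dz .
\]
Then $E\|g(Z)\|^2\lesssim|g|_\Theta^2$ for $\theta\in\Theta$ and $V\in\K$. By \eqref{loc} and the choice of $\Theta$, $|g_V|_\Theta\lesssim1$, and $|g_V1\{\|z\|>n\}|_\Theta\to0$ uniformly in $V$ as $n\to\infty$. So $V\mapsto g_V$ is continuous for $|\cdot|_\Theta$. Write
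\[
\Delta_Vg=\|g\|^2-2\tr(V\nabla g)
\]
for Stein's unbiased estimate of the risk difference, and let $w(y)=1/(1+\|y\|^2)$.

\begin{lemma}\label{dense}
Let $V\in\K$, $0<\eta<1/2$ and $\kappa>0$. There is a smooth, compactly supported $g^\circ$ with $|g^\circ-g_V|_\Theta\lesssim\eta$ and $E\Delta_Vg^\circ(Z)\le\kappa w(\theta)$ for all $\theta$.
\end{lemma}
\begin{proof}
Write $g=g_V$ and $W=Z-\theta$. We use a logarithmic cutoff, as in Brown and Hwang (1982). Let $\varphi(z)=\{1-a\log(1+\|z\|)\}_+$ and $\tilde g=(1-\eta)\varphi^2g$. Put $\varphi_1=\varphi(Z)$ and $\varphi_0=\varphi(\theta)$. Since $2E[W'g]\ge E\|g\|^2$,
\begin{align*}
\frac{E[\|\tilde g\|^2-2W'\tilde g]}{1-\eta}
&\le E\big[\{(1-\eta)\varphi_1^2-\varphi_0^2\}\|g\|^2
+2|\varphi_1^2-\varphi_0^2|\,\|W\|\,\|g\|\big]\\
&\lesssim\eta^{-1}E\big[(\varphi_1-\varphi_0)^2(\|g\|^2+\|W\|^2)\big].
\end{align*}
For the second line, bound the cross term by
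\[
\tfrac\eta4(\varphi_1^2+\varphi_0^2)\|g\|^2+\tfrac8\eta(\varphi_1-\varphi_0)^2\|W\|^2 .
\]
Now $|\varphi_1-\varphi_0|\le a\|W\|(1+\|W\|)/(1+\|\theta\|)$. By \eqref{loc}, the risk difference of $\tilde g$ is thus at most $Ca^2w(\theta)/\eta$. For small $a$ we also have $|\tilde g-g|_\Theta\lesssim\eta$.

Let $g^\circ$ be the convolution of $\tilde g$ with a smooth probability density supported in a small ball. It is close to $\tilde g$ in $L^2$. By convexity its risk difference is also at most $Ca^2w(\theta)/\eta$. Take $a$ small.
\end{proof}

Let $\nu=\lambda_{\min}(V)^2\le1$, and take $g^\circ$ from Lemma \ref{dense} with $\kappa=\eta\nu/\{8(1+p)\}$. We add a small truncated multiple of an estimator of the type of Berger (1976), and define
\[
g_k(y)=(1-\eta)g^\circ(y)+\eta\nu\,w(y)\Big(1-\frac{\|y\|^2}k\Big)_+^2V^{-1}y,
\qquad f=(1-\eta)\Delta_Vg^\circ-\frac{\eta\nu}2w .
\]
The function $f$ is negative outside the support of $g^\circ$, but may be positive inside it.

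\begin{lemma}\label{stable}
\begin{enumerate}[(i)]
\item For large $k$, $g_k$ vanishes outside $\{\|y\|\le\sqrt k\}$, has a Lipschitz derivative, and satisfies
\[
\|g_k\|^2+\|\nabla g_k\|+\|\nabla^2g_k\|\le C_0w,\qquad
\Delta_Vg_k\le f-\frac{\eta\nu}2w+\frac{10}k ,
\]
where $C_0$ does not depend on $k$.
\item For all sufficiently small $b>0$, $E[(f+b|f|)(W)]\le0$ whenever $W-EW$ is a sum of independent centered vectors of norm at most $b$ and $\|\Cov W-V\|\le2b$. The mean $EW$ is arbitrary.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first bound follows by differentiation, since $1/k\lesssim w$ on the support. Let $\varphi=(1-\|y\|^2/k)_+^2$ and $j=\nu w\varphi V^{-1}y$. As $p\ge3$,
\[
\tr(V\nabla j)=\nu\operatorname{div}(w\varphi y)\ge\nu(w\varphi-4/k).
\]
Also $\|j\|^2\le\nu w\varphi$ and $w(1-\varphi)\le2/k$. Hence $\Delta_Vj\le-\nu w+10/k$, and convexity of $\Delta_V$ gives the second bound.

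(ii) Since $|f|/w$ is bounded, $f+b|f|\le f_*:=f+\eta\nu w/4$ for small $b$. Jensen's inequality gives $Ew(Z)\ge w(\theta)/(1+p)$, so $Ef_*(Z)<0$ for every $\theta$.

For $b\le1$ we have $E\|W-EW\|^4\lesssim1$. When $\|EW\|$ is large, $W$ falls in the support of $g^\circ$ with probability $O(\|EW\|^{-4})$, whereas $Ew(W)\gtrsim\|EW\|^{-2}$. So $Ef_*(W)<0$ for $EW$ outside a fixed ball. Within that ball, suppose that $Ef_*(W)>0$ along a sequence with $b\to0$. By the Lindeberg theorem a subsequence converges in law to some $N_p(\theta,V)$. This is a contradiction, because $f_*$ is bounded and continuous.
\end{proof}

\section{Minimax estimators for independent errors}
One might try to use $d_V$ when the residuals show no outliers, and $X$ otherwise. The difficulty is that, given that no outlier occurs, the errors no longer have mean zero. We instead compute the shrinkage from a trimmed version of $X$, so that a few outliers hardly alter it. The trimmed statistic is biased, but \eqref{nm} holds at every mean. Shrinkage must still stop when the number of outliers approaches some level $k$. This has a cost, which we make small by averaging over $k$.

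For $\sigma>0$ and $k\ge4$ define, as functions of $(x,s)$,
\[
q_j=\frac{v_j}{v_j+\sigma^2/k^2},\quad
S=\frac1{k^2}\sum q_j\Pi_j,\quad m=\frac1k\sum q_j^2,\quad
y=\frac{x-\sum q_j\xi_j}{\sigma}.
\]
Since $v_j(1-q_j)=\sigma^2q_j/k^2$, we have $\sigma^2\tr S\le\tau$, and the vectors $z_j=(1-q_j)\xi_j$ satisfy $\|z_j\|\le\sigma/k$. Further, $\tr S$ decreases in $\sigma$, and
\begin{equation}\label{flow}
-\sigma\frac{\partial}{\partial\sigma}\tr S=2\Big(\tr S-\frac mk\Big).
\end{equation}
Hence the set $\{\sigma:1\le\tr S\le2p,\ m\le2\}$ has measure at most $\log2p$ under $d\sigma/\sigma$. Taking expectations in \eqref{flow} gives the same bound for
\[
\mathcal S=\{\sigma:1\le E\tr S\le2p,\ Em\le2\}.
\]

\begin{lemma}\label{trim}
Let $V$, $\eta$ and $g_k$ be as in Section 3. There is $b\in(0,1/2]$ with the following property. Let $\chi(S,m)\ge0$ be Lipschitz and vanish unless $\|S-V\|\le b$ and $m\le1$. Put
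\[
G_k(x,s)=\int_0^\infty\chi^2\,\sigma g_k(y)\,\frac{d\sigma}\sigma,\qquad
H_k(x,s)=\int_0^\infty\chi^2\,\sigma^2\|g_k(y)\|^2\,\frac{d\sigma}\sigma .
\]
There are $C$ and $k_0$, depending on $V,\eta,g^\circ,b,\chi$, such that:
\begin{enumerate}[(i)]
\item For $k\ge k_0$, $\|G_k\|\le C\sqrt\tau$, and $G_k=0$ if $\|x\|^2>16k\tau$. Also $G_k$ is Lipschitz in $s$, with a constant that depends in addition only on $k$.
\item For all $\theta$ and all error laws,
\[
\sum_{k=2^n\ge k_0}\big(E[H_k(X,s)-2U'G_k(X,s)]\big)_+\le C\,E\Phi .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal E=\{\|y\|\le2\sqrt k,\ 1\le\tr S\le2p,\ m\le2\}$. On $\mathcal E$ we have $\sigma^2\le\tau$ and $\|x\|\le2\sqrt k\sigma+\sqrt{2k\tau}\le4\sqrt{k\tau}$. Note also that $\chi\ne0$ implies $2\le\tr S\le3p/2$.

(i) The integrand vanishes outside $\mathcal E$, which gives the first two claims. For $\sigma=1$,
\[
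|\partial q_j/\partial s_j|\le2k\sqrt{q_j},\qquad |\partial(q_js_j)/\partial s_j|\le3q_j .
\]
On $\mathcal E$, $\sum q_j\le2pk^2$. By the Cauchy--Schwarz inequality, $\chi^2\sigma g_k(y)$ is Lipschitz in $s$ with a constant free of $N$. By homogeneity the constant is the same for all $\sigma$. For each $s$, the values of $\sigma$ that contribute have measure at most $\log2p$. This proves (i).

(ii) \emph{Step 1: a pointwise bound.} Take $x=X$ and, by homogeneity, $\sigma=1$. Then $y^i=y-z_i$ and
\[
\D\{\chi^2g_k(y)\}=\chi^2\sum\xi_i'\{g_k(y)-g_k(y^i)\}
+\sum\{\chi^2-(\chi^i)^2\}\,\xi_i'g_k(y^i).
\]
The left side vanishes outside $\mathcal E$, since $\chi^2g_k(y)$ and all its deleted versions do. So we work on $\mathcal E$.

Because $\sum z_i\xi_i'=S$, Lemma \ref{stable}(i) shows that the first term is
\[
\chi^2\{\tr(V\nabla g_k)+O((b+1/k)w)\},
\]
with a constant free of $b$ and $\chi$. For the second term, $|\chi-\chi^i|\lesssim q_i/k$ and $\sum|s_i|q_i\le\sqrt{2k\tau}$. As $\tau\ge1$ on $\mathcal E$, its absolute value is at most
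\[
C(\chi+1/k)\sqrt{w\tau/k}\le b\chi^2w+C\tau/k .
\]
Fix $b$ so small that the terms of order $bw$ are absorbed by $\eta\nu w/2$, and that Lemma \ref{stable}(ii) applies. Then
\[
\chi^2\|g_k(y)\|^2-2\D\{\chi^2g_k(y)\}\le\{\chi^2f(y)+C\tau/k\}1_{\mathcal E}.
\]
Restore $\sigma$, integrate, and use \eqref{stein}:
\begin{equation}\label{split}
E[H_k-2U'G_k]\le CE\Big[\frac\tau k1\{\|X\|^2\le16k\tau\}\Big]
+\int_0^\infty I(\sigma)\frac{d\sigma}\sigma,
\end{equation}
where $I(\sigma)=\sigma^2E[\chi^2f(y)1\{\|y\|\le2\sqrt k\}]$.

Write $\bar m=Em$, $\bar t=E\tr S\le R_0/\sigma^2$ and $W=\sum(z_j-Ez_j)$. Then $\sigma y=\theta+W-\sum E[q_j\xi_j]$. Since $f(y)>0$ only for bounded $y$,
\begin{equation}\label{far}
f(y)>0\ \Longrightarrow\ \|\theta\|\le C\sigma+\|W\|+\sqrt{k\bar mR_0}.
\end{equation}
The summands of $W$ are independent and bounded by $\sigma$, so $E\|W\|^4\lesssim R_0^2+\sigma^2R_0$. Put $\Psi=R_0^2/(R_0+\|\theta\|^2)$.

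\emph{Step 2: $\sigma\notin\mathcal S$.} Both $km$ and $k^2\tr S$ are sums of independent variables in $[0,1]$. By Chernoff's inequalities, $P(\chi\ne0)$ is at most
\[
e^{-k\bar m/8}\ \text{ if }\bar m>2,\qquad
e^{-k^2\bar t/32}\ \text{ if }\bar t>2p,\qquad
(\bar te^{1-\bar t/2}/2)^{2k^2}\ \text{ if }\bar t<1 .
\]
At least one case applies, and the third applies whenever $\sigma^2>R_0$. Taking a geometric mean,
\[
P(\chi\ne0)\lesssim e^{-ck(1+\bar m)}\min(1,R_0/\sigma^2)^6 .
\]
By \eqref{far} and the Cauchy--Schwarz inequality,
\[
(R_0+\|\theta\|^2)I(\sigma)\le C\sigma^2\{\sigma^2+(1+k\bar m)R_0\}P(\chi\ne0)^{1/2}.
\]
These $\sigma$ therefore contribute at most $C\Psi/k$ to \eqref{split}.

\emph{Step 3: $\sigma\in\mathcal S$ and $\|\theta\|^2>C_1kR_0$.} Here $\sigma^2\le R_0$. For a large constant $C_1$, \eqref{far} shows that $f(y)>0$ forces $\|W\|\ge\|\theta\|/2$. So $I(\sigma)\le CR_0^3/\|\theta\|^4\le C\Psi/k$.

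\emph{Step 4: $\sigma\in\mathcal S$ and $\|\theta\|^2\le C_1kR_0$.} We show that $I(\sigma)\le CR_0/k$. This is immediate if $\sigma^2\le R_0/k$, so let $R_0/k<\sigma^2\le R_0$. Put $\bar\chi=\chi(ES,\bar m)$. By independence,
\[
E(\chi-\bar\chi)^2\lesssim\bar t/k^2+\bar m/k\lesssim1/k .
\]
Also $|f|\lesssim1/k$ for $\|y\|>2\sqrt k$, and $|\chi^2-\bar\chi^2|\le b\bar\chi^2+(1+1/b)(\chi-\bar\chi)^2$. Hence
\begin{equation}\label{dec}
I(\sigma)\le\sigma^2\bar\chi^2E[(f+b|f|)(y)]+CR_0/k .
\end{equation}
We may assume $\bar\chi\ne0$, so that $\|ES-V\|\le b$. Now
\[
\Cov y=ES-k^{-2}\sum E[q_j^2]\,\Pi_j-\sigma^{-2}\sum(Ez_j)(Ez_j)' .
\]
The second term has trace at most $2/k$. For the third we have two bounds:
\[
\|Ez_j\|^2\le(\sigma/k)^2(Eq_j^2)^{1/2},\qquad
\|Ez_j\|^2=(E[q_js_j])^2\le Eq_j^2\,Ev_j .
\]
Combine them with weights $2/3$ and $1/3$, and apply H\"older's inequality:
\[
\sigma^{-2}\sum\|Ez_j\|^2\le\sigma^{-2}(2\sigma^2/k)^{2/3}R_0^{1/3}\le2k^{-1/3}.
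\]
Thus $\|\Cov y-V\|\le2b$ for large $k$. The centered summands of $y$ have norm at most $2/k$. By Lemma \ref{stable}(ii), the first term of \eqref{dec} is nonpositive.

\emph{Step 5.} Since $\mathcal S$ has bounded measure, we have shown that
\[
E[H_k-2U'G_k]\le\frac Ck\Big(E[\tau1\{\|X\|^2\le16k\tau\}]
+R_01\{\|\theta\|^2\le C_1kR_0\}+\Psi\Big).
\]
Summing the geometric series over $k=2^n$ gives at most $C\{E[\tau^2/(\tau+\|X\|^2)]+\Psi\}$. By \eqref{basic} this is at most $CE\Phi$.
\end{proof}

We can now state the transfer theorem. For a nondegenerate error law write $\Cov X=\sigma_0^2V$ with $\tr V=p$, and define the Lindeberg ratio
\[
\mathcal L=\sum E\big[(s_i/\sigma_0)^2\min(1,|s_i|/\sigma_0)\big].
\]
For homoscedastic errors, $V=I$ and $\sigma_0^2$ is the error variance. For identically distributed errors with any fixed law of finite variance, $\mathcal L\to0$ as $h\to0$.

\begin{thm}\label{main}
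Let $p\ge3$, $\gamma>0$ and $\eta>0$. Let $(d_V)_{V\in\K}$ be a normal minimax rule. Let $\Theta$ be bounded, or $\Theta=\mathbb R^p$ if the rule vanishes at infinity. There are $h_0,c,\zeta>0$, depending on these data, such that every design with gap at least $\gamma$ and $h\le h_0$ admits a scale equivariant estimator $\delta$ with the following properties.
\begin{enumerate}[(i)]
\item For every $\theta\in\mathbb R^p$ and all independent errors with mean zero and finite variances,
\[
R(\delta)\le R_0-c\,\frac{R_0^2}{R_0+\|\theta\|^2}.
\]
\item If $V\in\K$, $\theta/\sigma_0\in\Theta$ and $\mathcal L\le\zeta$, then
\[
|R(\delta)/\sigma_0^2-R_V(\theta/\sigma_0)|\le\eta .
\]
If the errors are moreover normal, then $E\|\delta-\sigma_0d_V(X/\sigma_0)\|^2\le\eta\sigma_0^2$.
\end{enumerate}
\end{thm}
\begin{proof}
It suffices to treat small $\eta$, and to prove (ii) with $C\eta$ in place of $\eta$, where $C$ depends only on $p$ and $\K$.

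\emph{Construction.} For each $V\in\K$ take $g^\circ$, $g_k$ and $b$ from Section 3 and Lemma \ref{trim}. Decrease $b$ so that $|g_{V'}-g_V|_\Theta\le\eta$ for all $V'\in\K$ within distance $b$ of $V$. Cover $\K$ by finitely many open balls with centers $V_l$ and radii $b_l/2$, $l\ge1$, and write $g_l^\circ$, $g_{l,k}$ for the corresponding functions. Choose Lipschitz $\varphi_l\ge0$ supported in these balls, with $\sum_l\varphi_l^2\le1$ and equality on $\K$.

Choose a Lipschitz $\varphi_0\ge0$ supported near $1$, with $\int\varphi_0(t)^2dt/(2t)=1-\eta$. Put
\[
\chi_l(S,m)=\varphi_0(\tr S/p)\,\varphi_l(pS/\tr S)\,(1-m)_+ .
\]
We take the support of $\varphi_0$ so small that Lemma \ref{trim} applies to each $\chi_l$, and that $\sup_x\|\sigma g_l^\circ(x/\sigma)-g_l^\circ(x)\|\le\eta$ whenever $\varphi_0(\sigma^{-2})\ne0$. Let $G_{l,k}$ and $H_{l,k}$ be the resulting integrals. By \eqref{flow},
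\begin{equation}\label{mass}
\sum_l\int\chi_l^2\,\frac{d\sigma}\sigma\le\frac{1-\eta}{1-1/k}\le1\qquad(k\ge1/\eta).
\end{equation}
Let $k$ range over $L$ consecutive powers of two, all larger than $1/\eta$ and than the thresholds $k_0$. Define
\[
G=\frac1L\sum_k\sum_lG_{l,k},\qquad
\delta=X-(1-\eta)\,G(X,r)-\eta F_* ,
\]
with $F_*$ from Theorem \ref{reserve}.

\emph{Proof of (i).} By \eqref{mass} and Jensen's inequality, $\|G\|^2\le L^{-1}\sum_{k,l}H_{l,k}$. Lemma \ref{trim}(ii) gives
\[
E[\|G(X,s)\|^2-2U'G(X,s)]\le(C_2/L)E\Phi,
\]
where $C_2$ does not depend on $L$. By Lemma \ref{trim}(i) and \eqref{basic},
\begin{equation}\label{rs}
\|G(X,r)-G(X,s)\|\le C_L\sqrt h\,\|U\| .
\end{equation}
Both vectors have norm at most $C_L\rho$ and vanish unless $\|\theta\|\le C_L\rho$. After enlarging $C_L$ we get
\[
R(X-G(X,r))-R_0\le(C_2/L+C_L\sqrt h)E\Phi .
\]
Choose $L$, and then $h_0\le h_*$, so that $C_2/L+C_L\sqrt{h_0}\le\eta\min(1,c_1/2)$. Convexity of the loss and Theorem \ref{reserve} yield $R(\delta)\le R_0-\eta c_1E\Phi/2$. Now (i) follows from \eqref{basic}.

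\emph{Proof of (ii).} By equivariance let $\sigma_0=1$. By \eqref{rs} and $\|F_*\|\le\|r\|$, the estimator $\delta$ is within $C\eta$ of $X-(1-\eta)G(X,s)$ in $L^2$.

Suppose that no $\zeta$ works. Then (ii) fails along a sequence of designs, error laws and $\theta\in\Theta$ with $\mathcal L\to0$ and $\Cov X\to V\in\K$. The Lindeberg condition implies that $\max|s_j|\to0$ in probability, that $\Sigma\to V$ in $L^1$, and that $U\to N_p(0,V)$ in law, with convergence of second moments.

Consequently, uniformly in $x$ and for $\sigma$ in compact subsets of $(0,\infty)$, we have $S\to V/\sigma^2$, $m\to0$ and $y-x/\sigma\to0$ in probability. Since $\tr S$ is monotone in $\sigma$, only $\sigma$ near $1$ contribute, with probability tending to one. So $G(x,s)$ converges in probability, uniformly in $x$, to the bounded Lipschitz function
\[
\bar G(x)=\frac1L\sum_{k,l}\varphi_l(V)^2\int\varphi_0(\sigma^{-2})^2\,\sigma g_{l,k}(x/\sigma)\,\frac{d\sigma}\sigma .
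\]
The convergence holds in $L^2$ as well, because $\|G\|^2$ is at most a multiple of the uniformly integrable $\tau$.

By construction $|\bar G-g_V|_\Theta\le C\eta$, and by continuity the same holds eventually for $g_{\Cov X}$. This gives the assertion for normal errors. In general $U$ converges to $N_p(0,V)$ in quadratic Wasserstein distance. Hence $E\|U-(1-\eta)\bar G(\theta+U)\|^2$ differs from its value under $N_p(0,\Cov X)$ by $o(1)$, uniformly in $\theta$. That value is within $C\eta$ of $R_{\Cov X}(\theta)$ on $\Theta$. So (ii) holds eventually along the sequence, a contradiction.
\end{proof}

Note: By conditioning and Jensen's inequality, (i) extends to all finite-variance mixtures of independent mean-zero laws. Conditioning on $(|\epsilon_1|,\dots,|\epsilon_N|)$ shows that these include all spherically symmetric errors with finite variance.

\begin{corollary}\label{limit}
Consider a sequence of designs with fixed $p\ge3$, gaps bounded away from zero, and $h\to0$.
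\begin{enumerate}[(i)]
\item Let $d$ be any minimax estimator of the mean of $N_p(\theta,I)$. There are estimators $\delta_N$ such that, for all large $N$, $R(\delta_N)<R_0$ for every $\theta$ and every error law with $R_0>0$. For identically distributed errors with variance one and a finite moment of some order above two, $R(\delta_N)$ converges to the normal risk of $d$, uniformly for bounded $\theta$.
\item Conversely, if $R(\delta)\le R_0$ for all $\theta$ and all errors, then under standard normal errors the risk of $\delta$ is everywhere at least that of some such $d$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Apply Theorem \ref{main} with $\K=\{I\}$, $\eta=1/j$ and $\Theta$ the ball of radius $j$. Let $j\to\infty$ so slowly that $h\le h_0$ and $1/\log(1/h)\le\zeta$. For $0<a\le1$ we have $\mathcal L\le ph^{a/2}E|\epsilon_1|^{2+a}$, which for small $a$ is eventually below $\zeta$.

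(ii) In that submodel $X$ is sufficient. Take $d(X)=E[\delta\mid X]$.
\end{proof}

For instance, $d$ may be the positive-part James--Stein estimator, a minimax multiple shrinkage estimator of George (1986), or, for $p\ge5$, a proper Bayes minimax estimator of Strawderman (1971). When $d$ is admissible, its limiting risk cannot be improved even by using normality and the true variance.

The next lemma shows that the conditions on the designs hold in standard cases.

\begin{lemma}
The design conditions of Corollary \ref{limit} hold for large $N$ in each of the following cases.
\begin{enumerate}[(i)]
\item The design is a replicated full two-level factorial, with an intercept and $p-1\ge2$ main effects.
\item (Almost surely.) The rows are independent copies of a vector $a$ with $E\|a\|^2<\infty$, whose law is not concentrated on the union of two complementary proper subspaces.
\end{enumerate}
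\end{lemma}
\begin{proof}
(i) Code the entries as $\pm1$. Then $h=p/N$, and products of distinct pairs of columns are orthogonal. The left side of \eqref{gap} equals $(4/p)\sum_{j<l}B_{jl}^2$, so the gap is at least $1-2/p$.

(ii) We may assume $Eaa'=I$. Almost surely $A'A/N\to I$ and $\max\|a_i\|^2/N\to0$, so $h\to0$. The quadratic form on the left of \eqref{gap} converges to
\[
E[(a'Ba)^2/\|a\|^2]\le E\|Ba\|^2=\tr B^2 .
\]
Equality requires $a$ to lie almost surely in the union of the eigenspaces of $B$. This is excluded for nonzero $B$ of trace zero.
\end{proof}

\section{The conditions on the design and the errors}
We first consider a design of gap zero, in which one group has a mean of its own. Minimaxity for all errors then prevents the shrinkage of that mean from dying out. The contamination argument is in the spirit of Bahadur and Savage (1956).

\begin{thm}
Let $A$ be block diagonal, with last block a single column of $n$ ones. Suppose $R(\delta)\le R_0$ for all $\theta$ and all independent errors. Let $\mu(\theta)=E[X_p-\delta_p]$ under standard normal errors, and let $e=(0,\dots,0,1)'$. Then
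\[
\liminf_{t\to\infty}\mu(\theta+te)\ge\mu(\theta)\qquad\text{for every }\theta .
\]
\end{thm}
\begin{proof}
Keep standard normal errors in the first block. Let the last $n$ observations be $(\theta_p+tI_i)/\sqrt n+Z_i$, with $I_i$ Bernoulli$(q)$ and $Z_i$ standard normal, all independent. Then
\[
U_p=\frac tn\sum(I_i-q)+Z_0,\qquad Z_0=n^{-1/2}\sum Z_i .
\]
Put $G=X_p-\delta_p$. The function $P(q)=EG$ is a polynomial of degree at most $n$, with $P(0)=\mu(\theta)$, $P(1)=\mu(\theta+te)$ and $E[G\sum(I_i-q)]=q(1-q)P'(q)$.

The hypothesis gives $E[G^2-2U_pG]\le p-1$. Since $G^2-2Z_0G\ge-Z_0^2$, we obtain $q(1-q)P'(q)\ge-np/(2t)$. Gauss--Legendre quadrature expresses $\int_0^1P'$ as a positive combination of values of $P'$ at interior points, with nodes and weights depending only on $n$. Hence $P(1)-P(0)\ge-C_n/t$.
\end{proof}

Note: For the positive-part James--Stein estimator $d$, the corresponding function $\mu_d$ has $\mu_d(e)>0$ and $\mu_d(te)\to0$. Thus $\sup_\theta E\|\delta-d(X)\|^2\ge\mu_d(e)^2/4$, however small the leverages are. So Theorem \ref{main} is false without the gap condition. We do not classify the other disconnected designs.

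Finally, independence cannot be weakened to the Gauss--Markov assumptions, for any design.

\begin{thm}
Suppose $R(\delta)\le R_0$ for all $\theta$ and all errors, not necessarily independent, with $E\epsilon=0$ and $\Cov\epsilon=\sigma^2I$, $\sigma>0$. Then $\delta=X$ at every sample point.
\end{thm}
\begin{proof}
Suppose $\delta(y_0)\ne X(y_0)$. On a small ball around $X(y_0)$,
\[
\|\delta(y_0)-\theta\|^2-\|X(y_0)-\theta\|^2\ge c>0 .
\]
Let $\pi$ be a smooth prior on this ball whose Fisher information has finite trace $J_\pi$. In this proof constants may depend on $A$, $y_0$ and $\pi$.

Let $B$ be the matrix with rows $u_i'$, and put $z=y_0-B\theta$ and $\sigma^2=q^{3/4}$, with $q$ small. With probability $q$ let $\epsilon=z$. Otherwise let $\epsilon$ be normal, with mean $-qz/(1-q)$ and covariance
\[
\frac{\sigma^2I}{1-q}-\frac{q\,zz'}{(1-q)^2}=:\sigma^2I+D_\theta .
\]
This law has mean zero and covariance $\sigma^2I$. Both $D_\theta$ and its derivative in $\theta$ are $O(q)$. Put $\bar D=\int\tr(B'D_\theta B)\,d\pi$.

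In the normal component, the Fisher information $\mathcal I(\theta)$ satisfies
\[
\int\tr\mathcal I\,d\pi=\sigma^{-2}\{p-\bar D/\sigma^2+O(q^{1/2})\}.
\]
The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of any estimator in this component below by
\[
\frac{p^2}{\int\tr\mathcal I\,d\pi+J_\pi}=p\sigma^2+\bar D+O(q^{5/4}).
\]
The Bayes risk of $X$ there is $p\sigma^2+\bar D+O(q^2)$. Including the atom at $y_0$, we get $\int\{R(\delta)-R_0\}\,d\pi\ge cq-O(q^{5/4})$. This is positive for small $q$, a contradiction.
\end{proof}

\end{document}
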